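\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,indentfirst}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{claim}{Claim}[section]
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\mb}{\mathbf}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Om}{\bm{\Omega}}

\title{\bf A Short Proof of a Corrected Error Bound for Randomized Low Multilinear Rank Approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Che, Wei and Yan state a probabilistic error bound for the low multilinear rank approximation computed from Kronecker products of Gaussian matrices. We show that their theorem is false as printed: it compares the error with the best error of rank $\mu$, while each Gaussian factor is only required to oversample $\sqrt{\mu}$. When the same rank is used in both places, we prove the theorem with its original formulas for the constants and the success probability. The proof rests on convexity and the moments of the chi distribution, and it gives a stronger bound that does not depend on the dimensions of the tensor. We also determine the factor sizes for which a bound of the original form exists.
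\bigskip

{\bf Keywords:} Randomized algorithms; Tucker decomposition; Kronecker product; Gaussian matrices; smallest singular value.
\bigskip

{\bf AMS subject classifications:} 15A18, 15A69, 60B20, 65F55
\end{abstract}

\section{Introduction}

Multiway data are often compressed by projecting each mode onto a subspace of small dimension. For third-order tensors, this leads to the following problem.

\begin{problem}\label{prob}
Given $\A\in\R^{I_1\times I_2\times I_3}$ and positive integers $\mu_n\le I_n$, find matrices $\mb Q_n\in\R^{I_n\times\mu_n}$ with orthonormal columns such that $\A$ is close to
\[
\widehat{\A}=\A\times_1\mb P_1\times_2\mb P_2\times_3\mb P_3,\qquad \mb P_n=\mb Q_n\mb Q_n^\top .
\]
\end{problem}

The truncated higher-order singular value decomposition (HOSVD) \cite{hosvd} and its sequential version \cite{vvm} obtain each $\mb Q_n$ from an unfolding. Randomized methods \cite{hmt,mrt} first multiply the unfolding by a thin random matrix. Che, Wei and Yan \cite{cwy} take this matrix to be a Kronecker product of Gaussian matrices, and their main result \cite[Theorem 4.1]{cwy} bounds the resulting error. Later analyses of Kronecker sketches are due to Minster {\it et al.} \cite{mlb} and Haselby {\it et al.} \cite{hinrs}.

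Our aim is a simple proof of the bound in \cite{cwy}. {\em The theorem cannot be proved as printed, because it is false.} We exhibit tensors that satisfy all its hypotheses and violate its conclusion almost surely, for parameters at which the claimed success probability tends to one. We therefore prove a corrected theorem, which contains both natural repairs. One keeps the conclusion and replaces $\sqrt{\mu_n}$ by $\mu_n$ in the oversampling hypothesis. The other keeps every hypothesis and replaces $\mu_n$ by $\sqrt{\mu_n}$ in the conclusion. The proof consists of two short lemmas and quotes no estimate from random matrix theory.

Bold letters denote vectors and matrices, and calligraphic letters denote tensors. We write $\otimes$ for the Kronecker product, $\circ$ for the outer product and $\mb e_i$ for a coordinate vector. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ always denote the Euclidean (Frobenius) norm and inner product. A Gaussian matrix has independent $N(0,1)$ entries.

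Section \ref{sec:pre} collects the elementary facts that we need. Section \ref{sec:alg} states the algorithm, the original claim and our results. The corrected bound is proved in Section \ref{sec:proof}, and the counterexample is given in Section \ref{sec:ex}. Section \ref{sec:end} concludes.

\section{Preliminaries}\label{sec:pre}

The mode-$n$ unfolding $\mb A_{(n)}$ has the mode-$n$ fibers of $\A$ as its columns, and $\A\times_n\mb M$ is the tensor with mode-$n$ unfolding $\mb M\mb A_{(n)}$. We identify a row of $\mb A_{(1)}$ with an $I_2\times I_3$ matrix $\mb Y$. Multiplying that row on the right by $(\mb H\otimes\mb G)^\top$ then amounts to
\begin{equation}\label{eq:row}
\mb Y\longmapsto\mb G\mb Y\mb H^\top .
\end{equation}

For a matrix $\mb A$, put $\Delta_{r+1}(\mb A)=(\sum_{i>r}\sigma_i(\mb A)^2)^{1/2}$. By the Eckart--Young theorem, this is the distance from $\mb A$ to the matrices of rank at most $r$, and it is attained by projecting onto $r$ leading left singular vectors. Inserting the orthogonal projections $\mb P_n$ one at a time and using the triangle inequality gives
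\begin{equation}\label{eq:tel}
\|\A-\widehat{\A}\|\le\sum_{n=1}^3\|(\mb I-\mb P_n)\mb A_{(n)}\| .
\end{equation}

\subsection{Moments of Gaussian vectors}

Let $\chi_k$ be the length of a standard Gaussian vector in $\R^k$. Its moments are
\[
M_k(s):=\E\chi_k^s=2^{s/2}\,\frac{\Gamma((k+s)/2)}{\Gamma(k/2)},\qquad s>-k .
\]
For positive integers $k$ and $q$, we have
\begin{equation}\label{eq:mom}
M_{q+1}(-q)=\frac1{M_1(q)},\qquad M_k(q)\le(k+q)^{q/2},\qquad M_1(q)\ge(q/e)^{q/2}.
\end{equation}
The identity is immediate. For the inequalities, recall that $\psi=\Gamma'/\Gamma$ is increasing and concave with $\int_x^{x+1}\psi=\ln x$, so that $\psi(x)\le\ln x\le\psi(x+\frac12)$. Hence the derivative of $\ln M_k(s)$ lies between $\frac12\ln(k+s-1)$ and $\frac12\ln(k+s)$ for $s>0$. Integration over $(0,q)$ gives both bounds.

\section{The algorithm and its analysis}\label{sec:alg}

\subsection{The algorithm and the original claim}

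For positive integers $L_{n,m}$ with $m\ne n$, write $L_n=\prod_{m\ne n}L_{n,m}$ and $J_n=\prod_{m\ne n}I_m$. The following is \cite[Algorithm 4.1]{cwy}, with the basis computed by the SVD as prescribed there.

\begin{algo}\label{alg}
The input is $\A$, the ranks $\mu_n$, and sizes $L_{n,m}$ with $L_n\ge\mu_n$.
\begin{enumerate}
\item Draw six independent Gaussian matrices $\mb G_{n,m}\in\R^{L_{n,m}\times I_m}$.
\item For each $n$, form $\mb B_n=\mb A_{(n)}\Om_n$, where $\Om_n=(\mb G_{n,k}\otimes\mb G_{n,m})^\top$ and $m<k$ are the other two modes.
\item Let $\mb Q_n$ consist of $\mu_n$ leading left singular vectors of $\mb B_n$.
\end{enumerate}
\end{algo}

The hypotheses in \cite{cwy} have the form
\begin{equation}\label{eq:hyp}
L_{n,m}>\Big(1+\frac1{\ln r_n}\Big)r_n,\qquad L_n<I_n\le J_n\qquad(m\ne n),
\end{equation}
with integers $r_n\ge2$. The constants $a_n,a_n',c_{nm},c_{nm}'$ come from the singular value estimates of Litvak {\it et al.} \cite{lprt}, which apply under \eqref{eq:hyp} to an $L_{n,m}\times r_n$ Gaussian matrix. For their values, \cite{cwy} refers to \cite{ssaa}; see (3.7)--(3.10) there. With free parameters $a_n'>0$ and $\nu=(4/\sqrt{2\pi})^{1/3}>1$, they are
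\[
a_n=6\nu\sqrt{a_n'+4},\qquad
c_{nm}=\eta_n\Big(\frac{\eta_n}{3a_n}\Big)^{r_n/(L_{n,m}-r_n)},\qquad
c_{nm}'=\gamma_n-\frac{\ln3}{L_{n,m}},
\]
where $0<\eta_n\le(16\sqrt2\,e^2)^{-1}$ and $0<\gamma_n\le1$ depend only on $a_n'$. Our positive result uses only the consequences
\begin{equation}\label{eq:const}
a_n\ge12,\qquad 0<c_{nm}\le\exp\Big(-\frac{3L_{n,m}}{L_{n,m}-r_n}\Big),\qquad c_{nm}'\le1 .
\end{equation}
Finally, set
\begin{gather*}
\theta_n=\frac{a_n\sqrt{J_n/L_n}}{\prod_{m\ne n}c_{nm}},\qquad C_n=\sqrt{\theta_n^2+1}+\theta_n,\\
p=1-\sum_{n=1}^3\sum_{m\ne n}e^{-c_{nm}'L_{n,m}}-\sum_{n=1}^3e^{-a_n'J_n}.
\end{gather*}

\begin{claim}[{\cite[Theorem 4.1]{cwy}}]\label{claim}
If the numbers $r_n=\sqrt{\mu_n}$ are integers satisfying \eqref{eq:hyp}, then, with probability at least $p$,
\[
\|\A-\widehat{\A}\|\le2\sum_{n=1}^3C_n\Delta_{\mu_n+1}(\mb A_{(n)}).
\]
\end{claim}

\subsection{The corrected error bound}

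Our main result has no hypothesis on the dimensions $I_n$, and they do not enter its constants.

\begin{theorem}\label{thm:main}
Let $1\le r_n\le\mu_n$ be integers with $q_{n,m}:=L_{n,m}-r_n\ge2$ for all $m\ne n$. Given $\delta_{n,m}\in(0,1)$, put
\[
\kappa_n=\prod_{m\ne n}\frac{8L_{n,m}}{q_{n,m}}\,\delta_{n,m}^{-2/q_{n,m}} .
\]
Then, for every $\A$, the output of Algorithm {\rm\ref{alg}} satisfies
\[
\|\A-\widehat{\A}\|\le\sum_{n=1}^3(1+2\kappa_n)\,\Delta_{r_n+1}(\mb A_{(n)})
\]
with probability at least $1-\sum_n\sum_{m\ne n}\delta_{n,m}$.
\end{theorem}

\begin{corollary}\label{cor}
If the integers $2\le r_n\le\mu_n$ satisfy \eqref{eq:hyp}, then, with probability at least $p$,
\[
\|\A-\widehat{\A}\|\le2\sum_{n=1}^3C_n\Delta_{r_n+1}(\mb A_{(n)}).
\]
\end{corollary}

With $r_n=\mu_n$, the corollary has the conclusion of Claim \ref{claim}. With $r_n=\sqrt{\mu_n}$, it has the hypotheses of that claim. The next theorem shows that one cannot have both, however much the $C_n$ are enlarged.

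\begin{theorem}\label{thm:sharp}
Fix the ranks and sizes, with $\mu_n\le L_n<I_n$ and $L_{n,m}\le I_m$, and consider the inequality
\begin{equation}\label{eq:any}
\|\A-\widehat{\A}\|\le C\sum_{n=1}^3\Delta_{\mu_n+1}(\mb A_{(n)}).
\end{equation}
\begin{enumerate}
\item[\rm(a)] If $L_{n,m}<\min(\mu_n,\mu_m)$ for some $m\ne n$, then for every $C>0$ there is a tensor $\A$ for which \eqref{eq:any} fails almost surely.
\item[\rm(b)] Otherwise, for every $\delta\in(0,1)$ there is a constant $C$ such that, for each $\A$, \eqref{eq:any} holds with probability at least $1-\delta$.
\end{enumerate}
\end{theorem}

\subsection{Comparison with the existing analyses}

The argument in \cite{cwy} follows \cite{mrt,ssaa}. It constructs an auxiliary matrix from a pseudoinverse and invokes the estimates of \cite{lprt}. Those estimates require independent entries, which a Kronecker product does not have; see also Remark \ref{rem:gap}.

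The closest valid result known to us is that of Haselby {\it et al.} \cite{hinrs}, who also take leading singular vectors of Kronecker sketches. Their analysis passes through Johnson--Lindenstrauss maps, subspace embeddings and projection-cost preservation. It gives much smaller error constants and covers other distributions, but asks for factors with on the order of $r\ln(I/\delta)$ rows. Minster {\it et al.} \cite[Theorem 5.3]{mlb} treat Hadamard-type factors whose size is of order at least $r^2$. Cazeaux {\it et al.} \cite{cdf} use moment estimates to obtain subspace embeddings for the related Gaussian tensor train sketch, with size of order $r+\ln(1/\delta)$. These statements do not reach the small oversampling allowed by \eqref{eq:hyp}. In our proof, Lemma \ref{lem:gauss} takes the place of all the embedding results. It needs no net, no concentration inequality and no bound on a spectral norm.

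Several ingredients have precedents. Testing an inverse against an independent Gaussian vector is a device of Sankar, Spielman and Teng \cite{sst}. Moments of sums of dependent inverse chi-square variables are estimated in \cite[Appendix A]{hmt}. Treating one factor at a time, and passing positive moment bounds from vectors to matrices by convexity, are standard in tensor sketching \cite{ahle,hinrs}. Lemma \ref{lem:det} is a shortened form of the deterministic argument in \cite{cwy,mrt}, and its one-sided hypothesis is in the spirit of the subspace injections of \cite{cemt}. What we add is the combination of these ideas in Lemma \ref{lem:gauss}, which applies to an arbitrary space of matrices.

The rank obstruction behind Theorem \ref{thm:sharp} has also been noticed before. Bucci and Robol \cite{br} remark that each Kronecker factor should be at least as large as the target rank, and Hendrikx and De Lathauwer \cite{hd} give conditions for exact recovery from Kronecker measurements. We are not aware of an earlier explicit counterexample to Claim \ref{claim}.

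\section{Proof of the error bound}\label{sec:proof}

\subsection{Two lemmas}

The first lemma describes the action of a single Gaussian factor.

\begin{lemma}\label{lem:gauss}
Fix a subspace $\Sp\subseteq\R^{I\times J}$ of dimension at most $r$ and a matrix $\mb F$ with $I$ rows. Let $\mb G\in\R^{L\times I}$ be Gaussian, with $q=L-r\ge2$. For each $t>1$, with probability at least $1-2t^{-q}$,
\[
\|\mb G\mb Y\|\ge\frac{q}{et\sqrt L}\,\|\mb Y\|\quad\text{for all }\mb Y\in\Sp,
\qquad\text{and}\qquad
\|\mb G\mb F\|\le t\sqrt{2L}\,\|\mb F\| .
\]
\end{lemma}

\begin{proof}
We may assume that $\Sp\ne\{0\}$ and $\|\mb F\|=1$. Let $\sigma$ be the minimum of $\|\mb G\mb Y\|$ on the unit sphere of $\Sp$. By Markov's inequality, it suffices to show that
\[
\E\,\sigma^{-q}\le(e\sqrt L/q)^q,\qquad \E\|\mb G\mb F\|^q\le(2L)^{q/2}.
\]
Summing over the columns of $\mb F$ expresses $\|\mb G\mb F\|^2$ as a convex combination of $\chi_L^2$ variables. Since $x\mapsto x^{q/2}$ is convex, $\E\|\mb G\mb F\|^q\le M_L(q)\le(2L)^{q/2}$.

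For the other estimate, fix a nonzero $\mb Z\in\Sp$ with columns $\mb z_j$. Below, $j$ ranges over the indices with $\mb z_j\ne\mb0$, and $\mb u_j=\mb z_j/\|\mb z_j\|$. The $j$th columns of the members of $\Sp$ form a space $\Sp_j$ of dimension at most $r$ that contains $\mb u_j$. Put
\[
\rho_j=\operatorname{dist}\big(\mb G\mb u_j,\ \mb G(\Sp_j\cap\mb u_j^\perp)\big).
\]
This is the distance from a standard Gaussian vector in $\R^L$ to an independent subspace of dimension at most $r-1$. It is therefore a chi variable with at least $q+1$ degrees of freedom, and $\E\rho_j^{-q}\le1/M_1(q)$ by \eqref{eq:mom}.

For any $\mb Y\in\Sp$, the column $\mb y_j$ lies in $\langle\mb y_j,\mb u_j\rangle\mb u_j+(\Sp_j\cap\mb u_j^\perp)$, so $\|\mb G\mb y_j\|\ge\rho_j|\langle\mb y_j,\mb u_j\rangle|$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
|\langle\mb Y,\mb Z\rangle|\le\sum_j\frac{\|\mb z_j\|}{\rho_j}\,\|\mb G\mb y_j\|\le R\,\|\mb G\mb Y\|,
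\qquad R^2:=\sum_j\frac{\|\mb z_j\|^2}{\rho_j^2}.
\end{equation}
Convexity, now with the weights $\|\mb z_j\|^2/\|\mb Z\|^2$, yields $\E_{\mb G}R^q\le\|\mb Z\|^q/M_1(q)$.

Finally, let $\mb Z$ be a standard Gaussian element of $\Sp$, independent of $\mb G$. Given $\mb G$, choose in \eqref{eq:cs} a unit $\mb Y$ that attains $\sigma$. Then $\langle\mb Y,\mb Z\rangle$ is standard normal, so $M_1(q)\,\sigma^{-q}\le\E_{\mb Z}R^q$. Averaging over $\mb G$ and using \eqref{eq:mom} with $\dim\Sp+q\le L$, we obtain
\[
\E\,\sigma^{-q}\le\frac{\E\|\mb Z\|^q}{M_1(q)^2}\le L^{q/2}(e/q)^q.\qedhere
\]
\end{proof}

The second lemma is deterministic.

\begin{lemma}\label{lem:det}
Let $\mb A=\mb X+\mb E$ with $\operatorname{rank}\mb X\le\mu$. Suppose that $\Om$ and $\alpha,\beta>0$ satisfy
\begin{equation}\label{eq:ab}
\|\mb y\Om\|\ge\alpha\|\mb y\|\quad\text{for all $\mb y$ in the row space of $\mb X$},
\qquad \|\mb E\Om\|\le\beta\|\mb E\| .
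\end{equation}
If $\mb P$ is the orthogonal projection onto $\mu$ leading left singular vectors of $\mb A\Om$, then
$\|(\mb I-\mb P)\mb A\|\le(1+2\beta/\alpha)\|\mb E\|$.
\end{lemma}

\begin{proof}
Since $\operatorname{rank}(\mb X\Om)\le\mu$, the Eckart--Young theorem gives $\|(\mb I-\mb P)\mb A\Om\|\le\|\mb E\Om\|$. The rows of $(\mb I-\mb P)\mb X$ belong to the row space of $\mb X$, so
\[
\alpha\|(\mb I-\mb P)\mb X\|\le\|(\mb I-\mb P)\mb X\Om\|\le\|(\mb I-\mb P)\mb A\Om\|+\|\mb E\Om\|\le2\beta\|\mb E\| .
\]
It remains to add $\|(\mb I-\mb P)\mb E\|\le\|\mb E\|$.
\end{proof}

\subsection{Proving Theorem \ref{thm:main} and Corollary \ref{cor}}

\begin{proof}[Proof of Theorem {\rm\ref{thm:main}}]
Consider $n=1$. Write $\mb A_{(1)}=\mb X+\mb E$ with $\operatorname{rank}\mb X\le r_1$ and $\|\mb E\|=\Delta_{r_1+1}(\mb A_{(1)})$. Regard the row space $\Sp$ of $\mb X$ as a space of $I_2\times I_3$ matrices, and the rows of $\mb E$ as matrices $\mb E_1,\dots,\mb E_{I_1}$. Put $t_m=(2/\delta_{1,m})^{1/q_{1,m}}$.

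Apply Lemma \ref{lem:gauss} with $t=t_2$ to $\mb G_{1,2}$, the space $\Sp$ and the matrix $[\mb E_1,\dots,\mb E_{I_1}]$. Conditionally on $\mb G_{1,2}$, apply it again with $t=t_3$ to $\mb G_{1,3}$ and
\[
\Sp'=\{(\mb G_{1,2}\mb Y)^\top:\mb Y\in\Sp\},\qquad
[(\mb G_{1,2}\mb E_1)^\top,\dots,(\mb G_{1,2}\mb E_{I_1})^\top];
\]
note that $\dim\Sp'\le r_1$. By \eqref{eq:row}, the estimates multiply. Thus, with probability at least $1-\delta_{1,2}-\delta_{1,3}$, the matrix $\Om_1$ satisfies \eqref{eq:ab} with
\[
\frac\beta\alpha=\prod_{m=2,3}\frac{\sqrt2\,e\,t_m^2L_{1,m}}{q_{1,m}}\le\kappa_1,
\]
because $\sqrt2\,e\,2^{2/q}<8$ for $q\ge2$. Lemma \ref{lem:det} gives
\[
\|(\mb I-\mb P_1)\mb A_{(1)}\|\le(1+2\kappa_1)\Delta_{r_1+1}(\mb A_{(1)}).
\]
The other modes are treated in the same way. A union bound and \eqref{eq:tel} finish the proof.
\end{proof}

\begin{proof}[Proof of Corollary {\rm\ref{cor}}]
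By \eqref{eq:hyp}, $q_{n,m}>r_n/\ln r_n\ge e>2$. Take $\delta_{n,m}=e^{-L_{n,m}}$ in Theorem \ref{thm:main}. Since $c_{nm}'\le1$, the success probability is at least $p$. With $x=L_{n,m}/q_{n,m}$, the corresponding factor of $\kappa_n$ is
\[
8xe^{2x}\le(8/e)e^{3x}\le3/c_{nm},
\]
by $x\le e^{x-1}$ and \eqref{eq:const}. As $a_n\ge9$ and $J_n\ge L_n$, we get $\kappa_n\le\theta_n$, and hence $1+2\kappa_n\le2C_n$.
\end{proof}

\begin{remark}
For a tensor of order $N$, apply Lemma \ref{lem:gauss} $N-1$ times in each mode. Theorem \ref{thm:main} then holds with its sums and products taken over $N$ modes.
\end{remark}

\section{A counterexample and the required factor sizes}\label{sec:ex}

\subsection{Proving Theorem \ref{thm:sharp}}

The obstruction is a tensor with a single nonzero frontal slice, whose mode-1 sketch has rank at most $L_{1,2}$. We add a small perturbation, so that the range of $\mb Q_1$ does not depend on how ties in the SVD are resolved.

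\begin{proof}[Proof of {\rm(a)}]
After relabelling the modes, assume that $L:=L_{1,2}<\min(\mu_1,\mu_2)$, and put $L'=L_{1,3}$. Since $\mu_1-L\le L(L'-1)$, we can choose distinct pairs
\[
(j_i,k_i)\in\{1,\dots,L\}\times\{2,\dots,L'\},\qquad i=L+2,\dots,\mu_1+1 .
\]
For $\varepsilon>0$, let
\[
\A=\sum_{i=1}^{L+1}\mb e_i\circ\mb e_i\circ\mb e_1
+\varepsilon\sum_{i=L+2}^{\mu_1+1}\mb e_i\circ\mb e_{j_i}\circ\mb e_{k_i}.
\]
The unfoldings of the first sum have ranks $L+1\le\mu_1$, $L+1\le\mu_2$ and $1\le\mu_3$. Therefore $\Delta_{\mu_n+1}(\mb A_{(n)})\le\varepsilon\sqrt{\mu_1}$ for every $n$.

Let $\mb g_j$ and $\mb h_k$ be the columns of $\mb G_{1,2}$ and $\mb G_{1,3}$. By \eqref{eq:row}, the first $L+1$ rows of $\mb B_1$ are $\mb g_i\mb h_1^\top$, the next $\mu_1-L$ rows are $\varepsilon\mb g_{j_i}\mb h_{k_i}^\top$, and the rest vanish. Almost surely, the matrices $\mb g_j\mb h_k^\top$ with $j\le L$ and $k\le L'$ are linearly independent, and $\mb g_{L+1}$ is a combination of $\mb g_1,\dots,\mb g_L$. Then $\mb B_1$ has rank exactly $\mu_1$, so $\mb Q_1$ and $\mb B_1$ have the same range. Moreover, some unit vector $\mb u$ supported on the first $L+1$ coordinates satisfies $\mb u^\top\mb B_1=\mb0$. It follows that $\mb u^\top\widehat{\mb A}_{(1)}=\mb0$. The first $L+1$ rows of $\mb A_{(1)}$ are orthonormal, whence
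\[
\|\A-\widehat{\A}\|\ge\|\mb u^\top\mb A_{(1)}\|=1 .
\]
Thus \eqref{eq:any} fails almost surely when $3C\varepsilon\sqrt{\mu_1}<1$.
\end{proof}

\begin{proof}[Proof of {\rm(b)}]
Let $\mathcal X$ be the truncated HOSVD of $\A$, obtained by projecting each mode onto $\mu_n$ leading left singular vectors of $\mb A_{(n)}$. By \eqref{eq:tel}, $\|\A-\mathcal X\|\le\sum_n\Delta_{\mu_n+1}(\mb A_{(n)})$.

Define $\Sp$ and $\Sp'$ as in the proof of Theorem \ref{thm:main}, now with $\mb X=\mb X_{(1)}$. For each $j$, the $j$th columns of the members of $\Sp$ lie in the range of $\mb X_{(2)}$. They therefore form a space of dimension at most $\min(\mu_1,\mu_2)\le L_{1,2}$. For $\Sp'$, the corresponding dimensions are at most $\min(\mu_1,\mu_3)\le L_{1,3}$.

On a fixed space of dimension $d\le L$, a Gaussian matrix with $L$ rows acts as an $L\times d$ Gaussian matrix. Its smallest singular value is almost surely positive, with a law that depends only on $L$ and $d$. A union bound over the columns, first for $\mb G_{1,2}$ and then conditionally for $\mb G_{1,3}$, gives the first part of \eqref{eq:ab} with probability at least $1-\delta/6$, for some $\alpha>0$ depending only on $\delta$ and the sizes. Choose $\beta$ so that $\|\Om_1\|\le\beta$ with probability at least $1-\delta/6$. Now apply Lemma \ref{lem:det}, repeat for the other modes, and use \eqref{eq:tel}.
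\end{proof}

\subsection{Disproving Claim \ref{claim}}

For an integer $s\ge3$, take
\[
\mu_n=s^2,\qquad L_{n,m}=2s,\qquad I_n=4s^2+1 .
\]
Since $\ln s>1$, condition \eqref{eq:hyp} holds with $r_n=s$. We also have $L_n\ge\mu_n+10$, which is the oversampling used in \cite{cwy}. For any fixed $a_n'$,
\[
p=1-6\sum_{n=1}^3e^{-2\gamma_ns}-\sum_{n=1}^3e^{-a_n'(4s^2+1)^2}\longrightarrow1\qquad(s\to\infty).
\]
However, $2s<s^2$. Theorem \ref{thm:sharp}(a), with $C=2\max_nC_n$, provides a tensor for which the claimed inequality holds with probability zero. Hence Claim \ref{claim} is false, whatever positive values are assigned to $a_n$ and $c_{nm}$.

\begin{remark}\label{rem:gap}
Let $\mb V$ contain $\mu_1$ leading right singular vectors of $\mb A_{(1)}$. The proof of \cite[Theorem 5.1]{cwy} equates $\sigma_{\min}(\mb V^\top\Om_1)$ with $\sigma_{\min}(\mb G_{1,2})\,\sigma_{\min}(\mb G_{1,3})$. In the example above, with $\varepsilon<1$, the first quantity is zero and the second is almost surely positive.
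\end{remark}

\section{Conclusion and discussion}\label{sec:end}

The bound of Che, Wei and Yan holds when each Gaussian factor oversamples the rank that appears in the bound. In that form it follows from one negative moment estimate and the Eckart--Young theorem, and its dependence on the dimensions of the tensor can be removed.

For equal target ranks $\mu$, a guarantee of the original form that is valid for all tensors needs at least $\mu$ rows in each factor, and hence at least $\mu^2$ columns in each sketch. This is a worst-case statement, and it does not conflict with the good performance of smaller sketches on particular data. It would be useful to have checkable conditions on a tensor under which about $\sqrt\mu$ rows per factor suffice.

\end{document}
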